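# When Two Secret Bits Remove Equilibrium Selection from Intervention Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention equilibrium presumes that the manager can pick which Nash equilibrium the users play. We give conditions under which this presumption can be dropped without additional intervention capability. We consider perfectly monitored prisoner's dilemma games with $N\ge3$ users, finely divisible usage levels, and a device whose intervention harms all users at once. We assume that one user's harm, relative to that of each other user, grows with its usage. We also assume that a monotone path of strictly sustainable profiles joins the target to maximal usage. The manager can then draw one of four rules, reveal the draw to that user alone, and make the target the unique equilibrium, mixed equilibria included. In slotted Aloha, where users can transmit at up to $\lambda>1$ times the efficient rate, it suffices that the device can divide throughput by any factor above $\lambda$. On finite action sets, schemes without private messages need a factor above $\lambda^N$, and schemes that induce a supermodular game need a factor at least linear in $N$.

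## I. Introduction

Users who share a wireless resource often gain individually from heavier usage and lose collectively from it. Park and van der Schaar [1] proposed to resolve this dilemma with an intervention device, which observes the users and degrades the service according to an announced rule. Under perfect monitoring, they determined exactly which pure action profiles a given device can sustain as a Nash equilibrium.

Their solution concept lets the manager choose among equilibria, and this choice matters. A jammer punishes everyone at once. Once it is jamming at full strength, it has nothing left with which to deter a further violation. A rule that sustains restraint can therefore sustain universal overuse as well. This paper addresses two questions.

1. How much capability is needed to make the target the only equilibrium?
2. Can secret randomization by the manager reduce this amount?

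For a class of prisoner's dilemma games with at least three users, we show that secret randomization removes the entire extra cost of uniqueness. The manager draws one of four rules and tells one user which was drawn. The users send no reports, no money changes hands, and the device never intervenes in equilibrium. Besides perfect monitoring and fine usage levels, the result needs two conditions:

- The informed user bears relatively more of the harm from intervention when it uses more.
- The target can be reached from maximal usage along a decreasing path of strictly sustainable profiles.

In the random access and power control models below, both conditions hold for every strictly sustainable interior target. No scheme can enforce an unsustainable target, so the capability used there is optimal, except that a weak inequality becomes strict.

Table I shows the size of the improvement in slotted Aloha. Each of $N\ge 3$ users can transmit with probability up to $\lambda/N$, the target is $1/N$, and the device can divide throughput by at most $K$. The two middle rows hold on all finite action sets containing these two probabilities. The last row holds on the full interval and on suitable finite action sets.

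**Table I. Capability needed in slotted Aloha.**

| Requirement on the target | Condition on $K$ |
|---|---|
| An equilibrium, as in [1] | $K\ge\lambda$ (exact) |
| Unique equilibrium, no private messages | $K>\lambda^N$ (exact) |
| Unique equilibrium, finitely many messages, supermodular induced game | $K\ge(1-\lambda/N)^N(1+N\ln\lambda)$ (necessary) |
| Unique equilibrium, two bits sent to one user | $K>\lambda$ (sufficient) |

Section II sets up the model, and Section III proves the main result. Section IV gives the lower bounds and examines the assumptions. Section V discusses earlier work, and Section VI concludes.

## II. Intervention Games with Private Messages

Each user $i\in\mathcal N=\{1,\dots,N\}$ chooses a usage level $a_i\in A_i=[0,\bar a_i]$, and $A=\prod_iA_i$. The device observes $a\in A$ and either stays idle or intervenes at full strength. User $i$ receives $u_i(a)$ in the first case and $u_i(a)-h_i(a)$ in the second. If the device intervenes with probability $p$, the expected payoff is
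$$v_i(p,a)=u_i(a)-p\,h_i(a).$$
An *intervention rule* is a Borel function $f:A\to[0,1]$ that specifies this probability. The same probability applies to all users.

**Assumption 1.** For every $i$, the functions $u_i$ and $h_i$ are Lipschitz, and $h_i(a)>0$ whenever $a_i>0$. Both $v_i(0,a)$ and $v_i(1,a)$ are strictly increasing in $a_i$.

**Assumption 2.** For every $i\ne1$, the ratio $h_1(a)/h_i(a)$ is strictly increasing in $a_1$ on profiles with positive coordinates.

Assumption 1 is the prisoner's dilemma property: under any constant rule, maximal usage is strictly dominant. Assumption 2 holds, for example, when each payoff is the user's own usage times a common service quality.

By the argument of [1, Lemma 3], a profile $a$ is a Nash equilibrium under some rule if and only if
$$u_i(a)\ge v_i(1,\bar a_i,a_{-i})\qquad\text{for all }i\in\mathcal N.\tag{1}$$
Indeed, the left side is the most that $i$ can receive at $a$, and the right side is its best deviation payoff under full punishment. We call $a$ *sustainable* if (1) holds, and *strictly sustainable* if all the inequalities are strict.

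**Definition 1.** A profile $t$ with positive coordinates is *reachable* if there is a continuous path $z:[0,1]\to A$ such that $z(0)=\bar a$, $z(1)=t$, every coordinate of $z$ is strictly decreasing, and every $z(s)$ is strictly sustainable.

A *scheme* consists of finitely many states $\omega$ with positive probabilities, a rule $f_\omega$ for each state, and a message for each user in each state. Events occur in the following order.

1. The manager announces the scheme.
2. A state $\omega$ is drawn, and each user sees only its own message.
3. The users choose their actions simultaneously, randomizing independently if they wish.
4. The device applies $f_\omega$.

A *type* is a user together with a message that it can receive. A user is *informed* if it has more than one type. An *equilibrium* is a Bayesian Nash equilibrium: it gives each type a mixed action concentrated on that type's best responses. The next definition extends a term from [2].

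**Definition 2.** A scheme *strongly sustains* $t$ if $f_\omega(t)=0$ in every state and there is exactly one equilibrium, in which every type of every user $i$ plays $t_i$.

A strongly sustained profile must satisfy (1), since any type of user $i$ can deviate to $\bar a_i$.

## III. Strong Sustainment with One Informed User

### A. Analytical Results

**Proposition 1.** *Suppose that $N\ge3$, Assumptions 1 and 2 hold, and $t$ is reachable. Then $t$ is strongly sustained by a scheme with four states in which only user 1 is informed, and the equilibrium is strict. Moreover, there are finite sets $F_i\subset A_i$ such that the same holds when each $A_i$ is replaced by any finite subset containing $F_i$.*

The idea is to cut the path into many small steps, called rungs. In the most likely state, the device tolerates users $2,\dots,N$ as long as they stand on equal or adjacent rungs. Each is tempted to step toward higher usage, but a single step gains very little.

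In three rare states, the intervention probability has a small ripple of period three in the rung index. The three ripples cancel if user 1 plays $\bar a_1$ in all of these states. However, user 1 is induced to lower its usage in the states that match the position at which it expects the others to stand. By Assumption 2, this magnifies the corresponding ripples for the others and rewards a step toward the target. Hence the users cannot rest together anywhere short of the target. If they are expected to be scattered, the ripples cancel and they all return to maximal usage, where they are no longer scattered.

The proof consists of a construction and four lemmas. Let $z$ be the path of Definition 1 and $\mathcal J=\{2,\dots,N\}$. We write profiles as $(a_1,w)$ with $w=(w_i)_{i\in\mathcal J}$. All the constants below are fixed before the number of rungs.

**Constants for the likely state.** Let all values $v_i(p,a)$ with $p\in[0,1]$ lie in an interval of length $U$, so that $h_i\le U$. Define the positive numbers
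$$\underline h=\min\{h_i(a):i\in\mathcal N,\ a\in A,\ a_i\ge t_i\},\qquad
\Delta=\tfrac12\min_{i,s}\big[u_i(z(s))-v_i(1,\bar a_i,z_{-i}(s))\big].$$
Let $L$ be a Lipschitz constant of $u_1$ in $a_1$. For $x\in A_1$ and $s\in[0,1]$, put
$$q(x,s)=\min\Big\{1,\ \frac{2L}{\underline h}\,[x-z_1(s)]^+\Big\},\qquad V(x,s)=v_1\big(q(x,s),x,z_{-1}(s)\big).$$
The function $q$ is continuous, and it is nondecreasing in $s$.

The unique maximizer of $V(\cdot,s)$ is $z_1(s)$. Smaller actions are worse by Assumption 1. A larger action $x$ with $q(x,s)<1$ gains at most $L(x-z_1(s))$ in $u_1$ and loses at least twice that amount to intervention. An action with $q(x,s)=1$ is worse by strict sustainability.

By uniform continuity, there is $\zeta>0$ such that
$$v_i(q(x,s),a)-v_i(1,\bar a_i,a_{-i})\ge\tfrac32\Delta\quad\text{if } i\in\mathcal J,\ a=(x,z_{-1}(s)),\ |x-z_1(s)|\le\zeta.\tag{2}$$
By compactness, there is $\xi>0$ such that
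$$V(x,s)\le V(z_1(s),s)-\xi\quad\text{if }|x-z_1(s)|\ge\zeta.\tag{3}$$
Set
$$C=1+\frac U\Delta,\qquad \delta=\min\Big\{\frac1{4N^2C^2},\frac{\xi}{4U}\Big\},\qquad \eta=\frac{\delta}{10C}.\tag{4}$$

**Constants for the rare states.** Since $t_1<\bar a_1$ and $t$ is strictly sustainable, there is $p^*\in(0,1)$ with
$$v_1(p^*,\bar a_1,t_{-1})=u_1(t).$$
For $b\in(t_1,\bar a_1)$, define
$$R(p,w)=\frac{u_1(b,w)-v_1(p,\bar a_1,w)}{h_1(b,w)}.$$
Thus user 1 is indifferent between playing $\bar a_1$ under intervention probability $p$ and playing $b$ under probability $R(p,w)$. As $b\uparrow\bar a_1$, we have $R(p^*,w)\to p^*$ uniformly in $w$. Fix $b$ so that $0<R(p^*,w)<1$ for all $w$.

The function $R$ is affine in $p$, with slope $\rho(w)=h_1(\bar a_1,w)/h_1(b,w)$. For $i\in\mathcal J$ and $w\ge t_{-1}$, let
$$H_i^-(w)=h_i(\bar a_1,w),\qquad H_i^+(w)=\rho(w)\,h_i(b,w).$$
Assumption 2 gives $H_i^+>H_i^-$, and this is its only use. Taking extrema over these $i$ and $w$, let
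$$\theta=\min(H_i^+-H_i^-)>0,\qquad \bar H=\max H_i^+.$$
Taking the minimum over all $w$, let
$$\beta=\min_w\,[v_1(1,\bar a_1,w)-v_1(1,t_1,w)]>0.$$

Choose $\kappa>0$ and then $\gamma>0$ so small that
$$3N\kappa U\le\beta\delta,\qquad 4\kappa\bar H\le\underline h,\qquad \gamma<\kappa\underline h,\qquad \gamma U/\underline h\le\kappa\theta/6.\tag{5}$$
We also require that $p$ and $R(p,w)\pm\gamma/\underline h$ lie in $(0,1)$ for all $w$ and all $p\in[p^*,p^*+3N\kappa]$.

**The scheme.** Let $M$ be a large integer. For $k=0,\dots,M$, the *rung with index $k$* of user $i$ is the action $z_i(k/M)$. A higher index means lower usage.

Call $w$ *aligned* if every $w_i$ is a rung and any two of their indices differ by at most one. For aligned $w$, let $\ell(w)$ be the smallest index. For $r\in\{0,1,2\}$, let
$$T_r=\{w\text{ aligned}:\ \ell(w)\equiv r\text{ or }r+1\pmod 3\}.$$
Define $\psi_r(w_i)$ to be $3$, $1$ or $2$ when $w_i$ is a rung with index congruent to $r$, $r+1$ or $r+2$ modulo 3, respectively. Let $\psi_r(w_i)=2$ when $w_i$ is not a rung. Put
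$$p_r(w)=p^*+\kappa\sum_{i\in\mathcal J}\psi_r(w_i).$$
Since $\psi_0+\psi_1+\psi_2\equiv6$, the average of $p_0,p_1,p_2$ does not depend on $w$.

The states are $*$, with probability $1-\eta$, and $0,1,2$, each with probability $\eta/3$. User 1 is told the state, and the other users are told nothing. The rules are
$$f_*(a_1,w)=\begin{cases}q(a_1,\ell(w)/M)&\text{if $w$ is aligned},\\ 1&\text{otherwise},\end{cases}$$
and, for $r\in\{0,1,2\}$,
$$f_r(a_1,w)=\begin{cases}
p_r(w)&\text{if }a_1=\bar a_1,\\[2pt]
R(p_r(w),w)-\gamma\,\dfrac{\mathbf 1\{w\in T_r\}-(1-\delta)}{h_1(b,w)}&\text{if }a_1=b,\\[6pt]
0&\text{if }(a_1,w)=t,\\
1&\text{otherwise}.
\end{cases}$$
All four rules take values in $[0,1]$ and vanish at $t$.

Below, $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly over rungs, actions and strategies. Each such term comes from moving by at most two rungs in the arguments of a fixed uniformly continuous function. We take $M$ large enough for the finitely many inequalities in which these terms appear.

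Fix any equilibrium, and let $W=(W_i)_{i\in\mathcal J}$ be the random actions of the uninformed users. They are independent of one another and of the state and user 1's action. Let
$$D=\Pr(W\text{ is not aligned}).$$

**Lemma 1.** *In each state $r\in\{0,1,2\}$, user 1 uses only the actions $\bar a_1$, $b$ and $t_1$. Moreover:*

*(i) It uses $b$ only if $\Pr(W\in T_r)\ge1-\delta$, and uses $\bar a_1$ only if $\Pr(W\in T_r)\le1-\delta$.*

*(ii) It uses $t_1$ only if $\Pr(W=t_{-1})\ge1-\delta$.*

*(iii) Its unique best response to $t_{-1}$ is $t_1$.*

*Proof.* Any other action incurs full intervention and is strictly worse than $\bar a_1$. By the definition of $R$, the expected gain of $b$ over $\bar a_1$ is $\gamma[\Pr(W\in T_r)-(1-\delta)]$. This proves (i).

When $W=t_{-1}$, the gain of $t_1$ over $\bar a_1$ is $(p_r(t_{-1})-p^*)\,h_1(\bar a_1,t_{-1})$, which lies in $[\kappa\underline h,\,3N\kappa U]$. When $W\ne t_{-1}$, it is at most $-\beta$. Hence using $t_1$ requires $\beta\Pr(W\ne t_{-1})\le3N\kappa U\le\beta\delta$, which proves (ii). Part (iii) holds because $b$ gains at most $\gamma<\kappa\underline h$ over $\bar a_1$. ∎

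**Lemma 2.** $D\le\delta$.

*Proof.* Suppose that $D>\delta$. By Lemma 1, user 1 plays $\bar a_1$ in all three rare states. The average intervention probability over these states is then constant. Their total contribution to the payoff of a user $i\in\mathcal J$ is therefore strictly increasing in $w_i$.

An action that is not a rung incurs full intervention in state $*$, so it is strictly worse than $\bar a_i$. Thus the users in $\mathcal J$ use only rungs.

Let $k$ be the largest index that any of them uses with positive probability, and let $i$ be a user who uses it. Suppose that $k>0$ and that $i$ moves from rung $k$ to rung $k-1$. If the profile was aligned, all other indices are $k-1$ or $k$. The profile then stays aligned, and $\ell$ does not rise, so $f_*$ does not rise. If the profile was not aligned, $f_*$ was already 1. The move strictly raises usage, so it is strictly profitable.

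It follows that $k=0$. But then $D=0$, a contradiction. ∎

For $i\in\mathcal J$ and $x\in A_i$, let $d_i(x)$ be the probability that $(x,W_{-i})$ is not aligned. Here $W_{-i}$ lists the actions of $\mathcal J\setminus\{i\}$, which is nonempty because $N\ge3$. The next lemma shows that misalignment is well below the threshold $\delta$ at which user 1 could be indifferent.

**Lemma 3.** *We have $D\le3\eta$. Every best response $x$ of a user $i\in\mathcal J$ is a rung and satisfies $d_i(x)\le6C\eta$.*

*Proof.* Fix $i\in\mathcal J$. Since $\mathbb E\,d_i(W_i)=D$, some action $y$ has $d_i(y)\le D\le\delta$. This action is a rung, say $y=z_i(s)$ with $s=k/M$.

With probability at least $1-2\delta$, both $(y,W_{-i})$ and $W$ are aligned. On this event all indices in $W$ are within two of $k$, so user 1's payoff from any $a_1$ in state $*$ is $V(a_1,s)+o(1)$. By (3) and (4), an action at distance at least $\zeta$ from $z_1(s)$ is worse than $z_1(s)$ by at least
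$$(1-2\delta)\xi-2\delta U-o(1)>0.$$
Therefore user 1 plays within $\zeta$ of $z_1(s)$ in state $*$.

Let $x$ be a best response of user $i$. We bound its gain over $y$ in state $*$ in three cases.

- If $(y,W_{-i})$ and $(x,W_{-i})$ are both aligned, then $x$ is within two rungs of $y$, and the gain is $o(1)$.
- If $(y,W_{-i})$ is aligned and $(x,W_{-i})$ is not, then (2) and Assumption 1 bound the gain by $-\frac32\Delta+o(1)\le-\Delta$. This case has probability at least $d_i(x)-D$.
- If $(y,W_{-i})$ is not aligned, the gain is at most $U$. This case has probability at most $D$.

In the rare states the gain is at most $U$. Since $x$ is a best response,
$$0\le(1-\eta)\big[o(1)-\Delta(d_i(x)-D)+UD\big]+\eta U.$$
Consequently,
$$d_i(x)\le CD+2\eta U/\Delta+o(1)\le d,\qquad\text{where } d=C(D+3\eta).$$
Since $d\le2C\delta<1$, every best response is a rung.

Now take distinct $i,j\in\mathcal J$, and let $X_i,X_j$ be the indices of $W_i,W_j$. Let $k^+$ be the largest index used by $i$, and $k^-$ the smallest used by $j$. The event $X_i\ge X_j+2$ implies both $X_i\ge k^-+2$ and $X_j\le k^+-2$. These two events are independent. Each has probability at most $d$, by the bound above applied to rung $k^-$ of $j$ and to rung $k^+$ of $i$. Summing over ordered pairs and using (4) gives
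$$D\le N^2d^2\le N^2\cdot2C\delta\cdot C(D+3\eta)\le\tfrac12(D+3\eta).$$
Thus $D\le3\eta$ and $d\le6C\eta$. ∎

**Lemma 4.** *$W=t_{-1}$ with probability one.*

*Proof.* Let $k$ be the smallest index used by any user in $\mathcal J$, and let $i$ be a user who uses it. Suppose that $k<M$. Let $x$ and $x'$ be rungs $k$ and $k+1$ of user $i$. We show that $x'$ is strictly better than $x$.

Whenever $(x,W_{-i})$ is aligned, all indices in $W_{-i}$ are $k$ or $k+1$. If $W$ is aligned as well, then $\ell(W)\in\{k,k+1\}$. For $r_0\equiv k\pmod3$, Lemma 3 therefore gives
$$\Pr(W\in T_{r_0})\ge1-6C\eta-3\eta>1-\delta.$$
By Lemma 1, user 1 does not use $\bar a_1$ in state $r_0$.

Every aligned profile belongs to exactly two of $T_0,T_1,T_2$. Hence some $r_1\ne r_0$ has $\Pr(W\in T_{r_1})\le2/3<1-\delta$, and user 1 does not use $b$ in state $r_1$. Let $r_2$ be the remaining rare state.

Put $e_r=\psi_r(x)-\psi_r(x')$, so that $e_{r_0}=2$ and $e_{r_1}=e_{r_2}=-1$. Put $H^\pm=\mathbb E\,H_i^\pm(x,W_{-i})$, so that $H^+-H^-\ge\theta$. We bound the expected gain from replacing $x$ by $x'$, conditional on the state and on user 1's action.

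*Case 1: state $*$.* An aligned profile stays aligned, and $\ell$ rises by at most one. At any other profile, $f_*$ is already 1. The gain is at least $-o(1)$.

*Case 2: state $r$ and $a_1=\bar a_1$.* The intervention probability falls by $\kappa e_r$. The gain is $\kappa e_rH^-+o(1)$.

*Case 3: state $r$ and $a_1=b$.* The term $R(p_r(w),w)$ falls by $\kappa e_r\,\rho(x,W_{-i})+o(1)$. The term containing $\gamma$ adds to user $i$'s payoff an amount that always lies in $[-(1-\delta)\gamma U/\underline h,\ \delta\gamma U/\underline h]$. By (5), the gain is at least $\kappa e_rH^+-\kappa\theta/6-o(1)$.

*Case 4: state $r$ and $a_1=t_1$.* This case occurs only if $\Pr(W=t_{-1})\ge1-\delta$. Together with $d_i(x)<\delta$, this forces $k=M-1$, so $x'=t_i$. The intervention probability equals 1 under $x$. Under $x'$ it equals 0 with probability at least $1-\delta$. By (5), the gain is at least $(1-\delta)\underline h-o(1)\ge2\kappa\bar H-o(1)$.

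Case 2 is excluded in state $r_0$, and Case 3 is excluded in state $r_1$. Up to an error of $\kappa\theta/6+o(1)$ each, the gains in states $r_0$, $r_1$ and $r_2$ are therefore at least
$$2\kappa H^+,\qquad-\kappa H^-,\qquad-\kappa H^+.$$
These three numbers sum to at least $\kappa\theta$. The overall expected gain is thus at least
$$\frac\eta3\cdot\frac{\kappa\theta}2-o(1).$$
This is positive for large $M$, because $\eta$, $\kappa$ and $\theta$ do not depend on $M$. It contradicts the use of $x$ in equilibrium. ∎

We can now finish the proof of Proposition 1. By Lemma 4, the uninformed users play $t_{-1}$ in every equilibrium. User 1 then has the unique best response $t_1$ in every state. In state $*$ its payoff is $V(\cdot,1)$, and in the rare states Lemma 1(iii) applies.

It remains to check that $t$ is a strict equilibrium, and only the uninformed users are left to consider. A deviation by such a user loses at least $2\Delta$ in each rare state. In state $*$, a deviation to rung $M-1$ gains at most $o(1)$, and any other deviation loses. The overall gain is at most $-2\eta\Delta+o(1)<0$.

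Finally, the uniqueness argument used only deviations to rungs and to $b$. We may therefore let $F_i$ consist of the rungs of user $i$, together with $b$ when $i=1$. Proposition 1 is proved. ∎

Although $R$ is defined by an exact indifference, the conclusion survives small errors.

**Corollary 1.** *In the setting of Proposition 1, fix finite action sets containing the $F_i$. Then $t$ remains the unique equilibrium under all sufficiently small changes in payoffs, and under all monitoring errors of sufficiently small probability.*

*Proof.* Both are small perturbations of a finite Bayesian game. The equilibrium correspondence has a closed graph, so all equilibria of nearby games are close to $t$. Since $t$ is strict, every type's unique best response in such an equilibrium is its target action. ∎

### B. Illustrative Example (Power Control)

Consider the network of [2]. User $i$ chooses a transmit power $a_i$ and faces noise and interference
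$$I_i(a)=n_i+\sum_{j\ne i}g_{ij}a_j.$$
The device can transmit with power $P_0$, which adds $g_{i0}P_0$ to $I_i$. Assume that $n_i,g_{ii},g_{i0}>0$ and $g_{ij}\ge0$. Users maximize their expected rates, with $u_i(a)=\ln(1+g_{ii}a_i/I_i(a))$.

**Corollary 2.** *Let $N\ge3$ and $0<t_i<\bar a_i$ for all $i$. A four-state scheme with one informed user strongly sustains $t$ if*
$$g_{i0}P_0>\Big(\frac{\bar a_i}{t_i}-1\Big)I_i(t)\qquad\text{for all }i.\tag{6}$$
*If the reverse strict inequality holds for some $i$, then $t$ is not an equilibrium under any scheme.*

*Proof.* We have
$$h_i(a)=\int_{I_i(a)}^{I_i(a)+g_{i0}P_0}\frac{g_{ii}a_i}{x(x+g_{ii}a_i)}\,dx.$$
This is strictly increasing in $a_i$ and nonincreasing in the other powers, so Assumption 2 holds. Assumption 1 is immediate. Rearranging (1) shows that (6) is exactly strict sustainability, which also gives the second claim.

For reachability, define $z$ by $1/z_i(s)=(1-s)/\bar a_i+s/t_i$. Then $\bar a_i/z_i(s)-1=s(\bar a_i/t_i-1)$. Also $s\,z_j(s)\le t_j$ for all $j$, so $s\,I_i(z(s))\le I_i(t)$. Hence (6) holds along the whole path, and Proposition 1 applies. ∎

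The weak form of (6) is the power budget that [2, Theorem 1] requires merely to make $t$ an equilibrium.

## IV. Limits of Strong Sustainment

### A. Illustrative Example (Random Access)

In slotted Aloha, user $i$ transmits with probability $a_i\in[0,\lambda/N]$, where $1<\lambda<N$. An intervening device jams each slot with probability $c\in(0,1)$. Thus
$$u_i(a)=a_i\prod_{j\ne i}(1-a_j),\qquad h_i(a)=c\,u_i(a).$$
Weaker jamming is equivalent to intervening with a smaller probability. We measure capability by $K=1/(1-c)$. The target is the best symmetric profile, $t=(1/N,\dots,1/N)$. For fixed $\lambda$ and large $N$, its total throughput tends to $1/e$, compared with $\lambda e^{-\lambda}$ at maximal usage.

Call a scheme *descending* if $t$ can be reached from maximal usage by finitely many moves, in each of which one type lowers its action without lowering its own expected payoff. In a finite supermodular game, successive largest best responses starting from the largest profile decrease to the largest equilibrium [3]. Hence every scheme that induces such a game and strongly sustains $t$ is descending.

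**Proposition 2.** *Let $N\ge3$.*

*(i) The target is sustainable if and only if $K\ge\lambda$. If $K>\lambda$, it is strongly sustained by a four-state scheme with one informed user.*

*Now restrict the users to arbitrary finite action sets containing $1/N$ and $\lambda/N$.*

*(ii) A scheme with no informed user can strongly sustain $t$ if and only if $K>\lambda^N$.*

*(iii) If a scheme has $m$ informed users and only the target actions survive iterated strict dominance, then $K\ge\lambda^{N-m}$.*

*(iv) Every descending scheme, whatever its messages, has $K\ge(1-\lambda/N)^N(1+N\ln\lambda)$.*

The proof is in the Appendix. Since (ii)–(iv) apply to the finite sets $F_i$, the separations occur within a single finite game. For $\lambda=2$, uniqueness without private messages requires $c>1-2^{-N}$, whereas two secret bits make any $c>1/2$ sufficient.

The number of rungs need not be exponential. Fix $K>\lambda$, let $N\ge2\lambda$, take the straight path, and multiply actions and payoffs by $N$. The constants $U,L,\underline h,\Delta,\zeta,\xi,\theta,\bar H,\beta$ can then be bounded above and away from zero independently of $N$, and each $o(1)$ term is $O(1/M)$. Conditions (4) and (5) allow $\delta,\eta$ of order $N^{-2}$ and $\kappa,\gamma$ of order $N^{-3}$. The strongest requirement on $M$ is the last inequality of Lemma 4, so $M=O(N^5)$ suffices.

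### B. Role of the Assumptions

None of the following three hypotheses of Proposition 1 can simply be deleted.

*The prisoner's dilemma property.* In the linear example of [1], normalized payoffs are $a_i[1-a_0-\sum_{j\in\mathcal N}a_j]^+$, where $a_0$ is the usage of the device and $\bar a_i\ge1/2$. For $N\ge3$, no single user can obtain a positive payoff against maximal usage. Maximal usage is therefore an equilibrium under every scheme.

*Assumption 2.* Let $\bar a_i=1$, and let
$$u_i(a)=a_i-\frac2{N-1}\sum_{j\ne i}a_j,\qquad h_i(a)=c+\varepsilon a_i,\qquad t_i=1-g,$$
where $0<g<c<1$ and $0\le\varepsilon<1$. Assumption 1 holds, and $t$ is reachable along a straight line. For every $\varepsilon>0$, Proposition 1 applies.

For $\varepsilon=0$, take any scheme and any finite action sets containing $t_i$ and $1$. The function $\mathbb E[\sum_ia_i-cf_\omega(a)]$ is an exact potential of the Bayesian game, so its maximizers are equilibria. It is at least $N-c$ at maximal usage and at most $N-Ng$ at $t$. Uniqueness therefore requires $c>Ng$. A flat collective fine must be $N$ times as large as a punishment that grows even slightly with usage.

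*Reachability.* Let $\bar a_i=1$, $u_i(a)=a_i$ and $h_i(a)=a_i\,\chi(\min_{j\ne i}a_j)$. Here $\chi$ equals $2/3$ on $[0,1/2]$, equals $1/4$ on $[3/4,1]$, and is linear in between. Assumptions 1 and 2 hold, and $(1/2,\dots,1/2)$ is strictly sustainable.

If all other users play at least $3/4$, the action $1$ earns at least $3/4$ under any rule, so it beats every action below $3/4$. On finite action sets containing $1$, an equilibrium of the game restricted to $[3/4,1]$ is therefore an equilibrium of the whole game. No scheme strongly sustains the target.

## V. Comparison with Existing Approaches

The framework and the benchmark (1) are due to Park and van der Schaar [1], who list correlation by the manager as a direction for further work. Xiao, Park and van der Schaar [2] introduced strong sustainment in power control. Their sufficient condition for a unique pure equilibrium uses a larger budget than sustainment does. Corollary 2 closes that gap for $N\ge3$ and interior targets, and it also excludes mixed equilibria. It does require cardinal payoffs, whereas [2] uses only ordinal preferences. The same paper guides users through intermediate targets by changing the rule over time. Our rungs play a similar role within one simultaneous move.

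In contract theory, Segal [4] and Winter [5] study the extra cost of uniqueness under public offers. Halac, Lipnowski and Rappoport [6] reduce this cost with private contracts. Morris, Oyama and Takahashi [7] characterize what information design can implement in binary-action supermodular games. These constructions eliminate undesirable actions by contagion from one type to the next. The summation in Proposition 2(iv) adapts the idea behind the sequential obedience condition of [7], and parts (ii) and (iii) use potential maximization [8]. Part (iv) shows that supermodular constructions cannot attain Proposition 1. Our scheme escapes the bound because user 1's best response moves down and back up repeatedly as the others advance.

Uniqueness at no extra cost is known when the designer can add communication and individual rewards. Ma [9] uses agents' reports, and H. Park and Song [10] use peer monitoring with reporting bonuses. Rahman and Obara [11] use secret recommendations to relax incentive constraints in partnerships. Here the users only choose usage levels, and the only instrument affecting payoffs is one bounded punishment common to all.

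Govindan, Laraki and Pahl [12], building on Govindan and Wilson [13], make an isolated equilibrium of index $+1$ unique by adding strategies with suitably chosen payoffs. We borrow their idea of removing equilibria through a payoff perturbation that depends on the mixed profile being played. An intervention manager cannot add strategies or set payoffs user by user. The contribution here is to generate such a perturbation within the capability bound (1), from the choices of one informed user.

## VI. Conclusion and Future Research

Under Assumptions 1 and 2 and with at least three users, every reachable target can be made the unique equilibrium by sending two secret bits to one user. In random access, this lowers the required capability from exponential in the number of users to any level above the threshold for sustainment.

The guarantee concerns Nash equilibrium. By Proposition 2(iii), it cannot in general be strengthened to dominance solvability with one informed user, and we make no claim about learning dynamics. We leave open the case of two users, targets at which (1) holds with equality, and whether fewer than four states suffice. It would also be useful to determine how much monitoring noise a scheme of this kind can tolerate.

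## Appendix: Proof of Proposition 2

(i) Condition (1) reads $a_i\ge\lambda/(NK)$. Thus $t$ is sustainable exactly when $K\ge\lambda$, and it is reachable along a straight line when $K>\lambda$. Assumption 1 holds because $c<1$ and $\lambda<N$. With $\phi(x)=x/(1-x)$, we have $h_1/h_i=\phi(a_1)/\phi(a_i)$, so Assumption 2 holds. Proposition 1 applies.

(ii) With no informed user, the users face the average rule $f=\mathbb E f_\omega$. Define
$$\Phi(a)=(1-cf(a))\prod_ja_j.$$
When the other coordinates are positive, user $i$'s payoff is $\Phi(a)$ times a positive factor that does not depend on $a_i$. Every maximizer of $\Phi$ has positive coordinates and is therefore an equilibrium. If $t$ is the only equilibrium, then
$$N^{-N}\ge\Phi(t)>\Phi(\bar a)\ge(\lambda/N)^N/K,$$
so $K>\lambda^N$.

Conversely, if $K>\lambda^N$, choose $\varepsilon>0$ with $\lambda^{N(1+\varepsilon)}\le K$. Define $f$ by
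$$1-cf(a)=\prod_j\max\{1,Na_j\}^{-(1+\varepsilon)}.$$
This rule takes values in $[0,1]$, vanishes at $t$, and makes $1/N$ strictly dominant.

(iii) Fix every type of each informed user at its target action, and let $f$ again be the average rule. Let $a^\circ$ maximize $\Phi$ over the actions of the uninformed users. Each uninformed action in $a^\circ$ is a best response to the rest of $a^\circ$. The informed users' target actions are never eliminated, so by induction on the rounds no action in $a^\circ$ is eliminated. Hence $a^\circ=t$. Comparing $t$ with the profile in which all uninformed users play $\lambda/N$ gives $1\ge\lambda^{N-m}/K$.

(iv) In state $\omega$, user $i$'s payoff is $\phi(a_i)\,y_\omega(a)$, where
$$y_\omega(a)=(1-cf_\omega(a))\prod_j(1-a_j)\in[\underline y,1],\qquad \underline y=\frac{(1-\lambda/N)^N}K.$$
For a pure strategy profile, let $Y$ be the expectation of $y_\omega(a)$ over states.

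Consider a move in which a type lowers its action from $x$ to $x'$, and let $E$ be the event that this type's message is sent. Write $y$ and $y'$ for the values of $y_\omega(a)$ before and after the move. They agree outside $E$. Since the type does not lose,
$$\phi(x')\,\mathbb E[y'\mathbf 1_E]\ge\phi(x)\,\mathbb E[y\mathbf 1_E].$$
The move therefore raises $Y$ by at least
$$\Big(\frac{\phi(x)}{\phi(x')}-1\Big)\,\underline y\,\Pr(E)\ \ge\ \underline y\,\Pr(E)\ln\frac x{x'}.$$
Over the whole sequence, the logarithms for each type sum to $\ln\lambda$, and the probabilities of each user's types sum to one. Since $Y$ starts at or above $\underline y$ and never exceeds 1, we obtain $1\ge\underline y\,(1+N\ln\lambda)$. ∎
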